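\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{Sharp Conditions for Gridless Delay-Doppler Recovery from Random Phase Coded Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random pulse phase coding extends the unambiguous range of a pulse Doppler radar by a factor $Q$. For $P$ pulses and $K$ samples per pulse, Liu, Cohen, Huang, Liu and Eldar proved that $\frac12\min\{K,P-Q+1\}$ targets can be recovered, provided that the targets and their estimates lie on the resolution grid. We remove the grid, impose no separation between targets, and determine the resulting noiseless thresholds. Consider scenes with at most $D$ folded delays and at most $L$ targets at each. For arbitrary positions and continuously distributed amplitudes, recovery holds with probability one if and only if $3D\le2K$ and $3L\le2(P-Q+1)$. Thus the constant $\frac12$ rises to $\frac23$, and scenes with about $\frac49K(P-Q+1)$ targets are covered. For arbitrary amplitudes, the exact condition is $2D\le K$ and $3L\le P-Q+2$. No phase code does better. Independent uniform phases attain this condition when $Q\le3$ or $P\ge3Q^2$, and a randomized chirp code attains it in all cases.
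\end{abstract}

\section{Introduction}

A pulse Doppler radar measures delay only modulo its pulse repetition interval (PRI), and lengthening the PRI shrinks the unambiguous Doppler region. Random pulse phase coding (RPPC) avoids this trade-off. Each pulse carries its own phase, so an echo that arrives $q$ intervals late is marked by a shifted copy of the code.

Liu et al.\ \cite{liu} analyzed RPPC with $P$ pulses, $K$ Fourier samples per PRI and $Q$ ambiguity orders. Their main theorem states that $\ell_0$ minimization over the resolution grid almost surely recovers $L$ on-grid targets if and only if
\begin{equation}\label{eq:old}
L\le\tfrac12\min\{K,\,P-Q+1\}.
\end{equation}
The proof excludes one null set of codes for each possible support, so it does not extend to continuous parameters. Off-grid targets are treated in \cite{liu} by simulation.

Several gridless guarantees are known for related models. Bajwa, Gedalyahu and Eldar \cite{bajwa} recover first the delays and then the Dopplers at each delay, using two pulses per Doppler. We use the same two stages, but their model has no range ambiguity. Heckel, Morgenshtern and Soltanolkotabi \cite{heckel} recover continuous time-frequency shifts of a random probe by convex optimization. Li and Chi \cite{lichi} separate two line spectra, one of them modulated by random phases, which is essentially RPPC with $Q=2$ at a single folded delay. These two works give convex recovery methods. However, they need separated targets and lose logarithmic factors, and the bound of \cite{lichi} is quadratic in the number of targets when the amplitudes are arbitrary.

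In array processing, Wax and Ziskind \cite{wax} showed by counting dimensions that generic amplitudes raise the number of identifiable coherent sources from one half to two thirds of the number of sensors. For uniform arrays this fraction is reached by forward-backward smoothing \cite{pillai}. The argument of \cite{wax} assumes that steering vectors are independent whenever they are no more numerous than the sensors. This assumption fails for RPPC: we show that, for every phase code, about $2(P-Q)/3$ off-grid responses can be linearly dependent.

This paper makes three contributions. First, we find the exact gridless threshold of RPPC for arbitrary positions and continuously distributed amplitudes, such as the complex Gaussian amplitudes of Swerling-1 targets. It replaces $\frac12$ by $\frac23$ in \eqref{eq:old}, and it limits the number of targets per folded delay rather than their total. Second, we show that \eqref{eq:old} cannot be extended off the grid for all amplitudes. No phase code guarantees more than $(P-Q+2)/3$ targets. Third, we prove that this last bound is attained. The main tool is a rank inequality for banded matrices whose diagonals are exponential sums.

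Sections~\ref{sec:model} and~\ref{sec:method} describe the model and the recovery problem. Section~\ref{sec:cond} gives the recovery conditions, and Section~\ref{sec:concl} discusses their limitations. The longer proofs are in the appendices.

\emph{Notation:} Entries of vectors and matrices are indexed from zero. A bar denotes conjugation, and $\bm e_b$ is a standard basis vector. Intervals of rows or columns are sets of consecutive integers, and $\bM_R$ consists of the rows of $\bM$ in $R$. An \emph{exponential sum with $s$ terms} is a sequence $f(b)=\sum_{i=1}^sc_iw_i^b$, $b\in\mathbb Z$, with nonzero $c_i$ and distinct nonzero \emph{nodes} $w_i$.

\section{Problem Formulation}\label{sec:model}

\subsection{Signal model}

We use the model of \cite{liu} before its discretization. Throughout, $2\le Q<P$ and
\[
n=P-Q+1.
\]
A \emph{phase code} is a vector $\bz=(z[0],\ldots,z[P-1])$ with $|z[p]|=1$, and we set $z[p]=0$ for $p<0$. In the \emph{RPPC code} the entries are independent and uniform on the unit circle.

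Let $T_r$ be the PRI. Target $l$ has delay $\tau_l+q_lT_r$, with folded delay $\tau_l\in[0,T_r)$ and ambiguity order $q_l\in\{0,\ldots,Q-1\}$. It has Doppler frequency $\nu_l\in[0,1/T_r)$ and amplitude $a_l\ne0$. We represent the continuous parameters by the unimodular numbers
\[
u_l=e^{-j2\pi\tau_l/T_r},\qquad x_l=e^{-j2\pi\nu_lT_r}.
\]
A \emph{scene} is a finite set of targets with distinct positions $(u_l,q_l,x_l)$. For $D,L\ge1$, a \emph{$(D,L)$-scene} has at most $D$ distinct folded delays and at most $L$ targets at each of them.

\subsection{Sampling and matrix formulation}

In every PRI the receiver acquires $K$ consecutive Fourier coefficients. This covers both Nyquist and sub-Nyquist sampling. After normalizing by the pulse spectrum and absorbing unimodular constants into $a_l$, the noiseless samples are
\begin{equation}\label{eq:samples}
\bm Y_{k,b}=\sum_la_l\,u_l^k\,x_l^{b-q_l}z[b-q_l]
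\end{equation}
for $0\le k<K$ and $0\le b<P$. Define the slow-time \emph{atom} $\bv(q,x)\in\CC^P$ of order $q$ and node $x$ by
\[
\bv(q,x)_b=\begin{cases}z[b-q]\,x^{b-q},&b\ge q,\\0,&b<q.\end{cases}
\]
Grouping the targets by folded delay gives
\begin{equation}\label{eq:matrix}
\bm Y=\sum_u(1,u,\ldots,u^{K-1})^{\mathrm T}\by_u^{\mathrm T},
\end{equation}
where $\by_u=\sum_{l:u_l=u}a_l\bv(q_l,x_l)$. We call the $n$ indices $b=Q-1,\ldots,P-1$ the \emph{full rows} of a slow-time vector, since all orders contribute to them.

\section{Delay-Doppler Recovery Problem}\label{sec:method}

A scene with samples $\bm Y$ is \emph{recovered} if it is the unique solution of
\begin{equation}\label{eq:l0}
\begin{aligned}
\min_{\mathcal S}\ |\mathcal S|\quad\text{s.t.}\quad&\mathcal S\text{ has samples }\bm Y,\\
&\mathcal S\text{ has at most $D$ folded delays},
\end{aligned}
\end{equation}
where $\mathcal S$ ranges over scenes with continuous parameters. If the true scene has at most $D$ targets in total, the second constraint has no effect. Then \eqref{eq:l0} is the $\ell_0$ problem of \cite{liu} with the grid removed.

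Call a combination of $m$ distinct atoms with nonzero coefficients \emph{identifiable} if no other combination of at most $m$ atoms with unimodular nodes gives the same vector.

\begin{lemma}\label{lem:reduce}
Suppose that two different scenes have the same samples and together use at most $K$ folded delays. If every $\by_u$ of the first scene is identifiable, then the second scene has more targets.
\end{lemma}

\begin{proof}
The Vandermonde vectors in \eqref{eq:matrix} are independent, so both scenes have the same $\by_u$ for every $u$. Hence the second scene has at least as many targets at each $u$, and strictly more wherever the scenes differ.
\end{proof}

\section{Delay-Doppler Recovery Conditions}\label{sec:cond}

\subsection{Recovery condition for random amplitudes}

We call the amplitudes \emph{random} if they are independent of the code and have a joint density with respect to Lebesgue measure on complex Euclidean space. Target positions are always deterministic. We begin with a single folded delay.

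\begin{proposition}\label{prop:random}
With the RPPC code, a combination of any $m\le2n/3$ distinct atoms with unimodular nodes and random amplitudes is identifiable with probability one.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\begin{theorem}\label{thm:random}
Use the RPPC code and random amplitudes. A $(D,L)$-scene is recovered with probability one, whatever its target positions, if and only if
\begin{equation}\label{eq:random}
D\le\frac{2K}{3}\quad\text{and}\quad L\le\frac{2(P-Q+1)}{3}.
\end{equation}
Condition \eqref{eq:random} is also necessary for every other phase code.
\end{theorem}

\begin{proof}
Assume \eqref{eq:random}. The last column of $\bm Y$ has entries $\sum_uc_uu^k$, where $c_u$ is the last entry of $\by_u$. Given $\bz$, the $c_u$ are nonzero linear forms in disjoint groups of amplitudes, so they have a joint density. Apply Lemma~\ref{lem:fb} of Appendix~\ref{app:random} with $s=D$ and $N=K$. Almost surely, every scene feasible for \eqref{eq:l0} then contains all the true folded delays. A feasible scene and the true scene therefore use at most $D\le K$ folded delays together. Proposition~\ref{prop:random} and Lemma~\ref{lem:reduce} give recovery.

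Suppose that $3L>2n$, and place $L$ targets of order $Q-1$ at one folded delay. Their samples depend only on
\[
\Big(\sum\nolimits_la_lx_l^p\Big)_{0\le p<n}\in\CC^n.
\]
This is a real analytic function of the amplitudes and the ordered Dopplers, defined on a connected open subset of $\mathbb R^{3L}$. Its rank is at most $2n<3L$, and it is maximal on an open set of full measure. By the constant rank theorem, each point of that set has the same image as some other point. By Fubini's theorem, for almost all Dopplers recovery fails for almost all amplitudes, under every code. If $3D>2K$, apply the same argument to $D$ targets with a common pair $(q,x)$ and distinct folded delays.
\end{proof}

Taking $D=L$ shows that any
\[
L\le\tfrac23\min\{K,P-Q+1\}
\]
targets with random amplitudes are almost surely recovered by gridless $\ell_0$ minimization. For the values $P=20$, $Q=4$, $K\ge125$ simulated in \cite{liu}, the guarantee rises from $8$ targets on the grid to $11$ targets at arbitrary positions.

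\subsection{Recovery condition for arbitrary amplitudes}

We now fix the amplitudes as well, so that only the code is random. Besides the RPPC code we consider the \emph{randomized chirp code}
\begin{equation}\label{eq:chirp}
z[p]=\gamma^{p^2}\zeta[p].
\end{equation}
Here $\gamma,\zeta[0],\ldots,\zeta[L-2]$ are independent and uniform on the unit circle, $\zeta[p]=1$ for $p\ge L-1$, and $\zeta[p]=0$ for $p<0$.

\begin{proposition}\label{prop:fixed}
Let $3L\le n+1$. Any fixed combination of at most $L$ distinct atoms with unimodular nodes is identifiable with probability one in each of the following cases:
\begin{enumerate}
\item[(a)] the RPPC code is used, and $Q\le3$ or $P\ge3Q^2$;
\item[(b)] the randomized chirp code is used.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{theorem}\label{thm:fixed}
In cases (a) and (b) of Proposition~\ref{prop:fixed}, each $(D,L)$-scene is recovered with probability one if and only if
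\begin{equation}\label{eq:fixed}
D\le\frac K2\quad\text{and}\quad L\le\frac{P-Q+2}{3}.
\end{equation}
For any $P$ and $Q$, if \eqref{eq:fixed} fails, then there is a $(D,L)$-scene that is not recovered under any phase code.
\end{theorem}

\begin{proof}
Under \eqref{eq:fixed}, two feasible scenes use at most $2D\le K$ folded delays. Sufficiency follows from Proposition~\ref{prop:fixed} and Lemma~\ref{lem:reduce}.

If $2D>K$, take a linear dependence among $K+1$ distinct Vandermonde vectors in \eqref{eq:matrix}. All its coefficients are nonzero. Split it into parts with $\lceil(K+1)/2\rceil\le D$ and $\lfloor(K+1)/2\rfloor$ terms, and give all targets the same pair $(q,x)$. This yields two scenes with equal samples under every code, and the first is not recovered.

Now let $3L\ge P-Q+3$, which forces $L\ge2$. We use a Dirac comb, the extremal signal of the discrete uncertainty principle \cite{donoho}. Let $f(b)=1$ if $b\equiv Q-3\pmod L$, and $f(b)=0$ otherwise. This is an exponential sum whose nodes are the $L$-th roots of unity. Hence
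\[
\by_b=z[b-Q+2]\,f(b)
\]
is the slow-time vector of a fixed scene of $L$ targets of order $Q-2$. Since $Q-3+3L\ge P$, it can be nonzero only at $b_1=Q-3+L$ and $b_2=Q-3+2L$. Both are at least $Q-1$. For any phase code there are unimodular $c$ and $\xi$ such that
\[
c\,\xi^{b_i}=\frac{z[b_i-Q+2]}{z[b_i-Q+1]}\quad\text{whenever }b_i<P.
\]
Then $\by_b=z[b-Q+1]\,c\,\xi^bf(b)$ for all $0\le b<P$. So $L$ targets of order $Q-1$ produce the same samples.
\end{proof}

When $L$ divides $P$, the comb has its Dopplers on the grid of \cite{liu}. Thus even an on-grid scene satisfying \eqref{eq:old} can become ambiguous once off-grid explanations are admitted.

\section{Conclusion}\label{sec:concl}

We determined how many targets phase coded pulses identify when delays and Dopplers are continuous. The limit per folded delay is $\lfloor2(P-Q+1)/3\rfloor$ for random amplitudes and $\lfloor(P-Q+2)/3\rfloor$ for arbitrary ones.

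The results have three limitations. First, like \eqref{eq:old}, they concern noiseless uniqueness, and they give neither stability nor an efficient solver for \eqref{eq:l0}. Second, the exceptional null set of codes may depend on the true scene, whereas on a finite grid one null set serves all scenes. Third, for $Q\ge4$ and $P<3Q^2$ we proved the sufficiency of \eqref{eq:fixed} only for the code \eqref{eq:chirp}. Whether it holds there for the RPPC code is left open. Theorem~\ref{thm:random} has no such restriction.

\appendices

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Both appendices use the following standard facts. All fields are subfields of $\CC$, and $\trdeg$ denotes transcendence degree.

(F1) Let $\FF$ be countable. The entries of the RPPC code are almost surely algebraically independent over $\FF$. With random amplitudes, the same holds jointly for the $z[p]$, $a_l$ and $\bar a_l$. Indeed, there are countably many nonzero polynomials over $\FF$, and each vanishes with probability zero.

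(F2) If a vector lies in an $r$-dimensional subspace defined by linear equations over $\FF$, then its entries have transcendence degree at most $r$ over $\FF$.

(F3) An exponential sum with $s\ge1$ terms does not vanish at $s$ consecutive integers. Moreover, all its values lie in the field generated by any $2s$ consecutive values. This is Prony's method: those values determine the order-$s$ recurrence through an invertible Hankel system, and the recurrence runs in both directions.

The difficulty is that the nodes of a competing combination may depend on the code. We will show that many of them are nevertheless algebraically independent of it, so that the following lemma applies. The lemma extends the spark bound of \cite{liu}. Its proof uses the extremal monomial method of \cite{lpw,malikiosis}.

\begin{lemma}\label{lem:spark}
Let the entries of $\bz$ be algebraically independent over $\FF$. Consider $s$ distinct pairs $(q_l,x_l)$ with $0\ne x_l\in\FF$. Their atoms are linearly independent if $s\le n$, and also if $s=n+1$ and some $q_l<Q-1$.
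\end{lemma}

\begin{proof}
Sort the atoms so that $q_1\le\cdots\le q_s$, and take the last $s$ rows $b_1<\cdots<b_s$. The hypotheses give $b_l\ge q_l$ for all $l$. The corresponding minor is a polynomial in $\bz$ over $\FF$.

Give $z[p]$ the weight $p^2$. A nonzero term of the minor, indexed by a permutation $\sigma$, has weight $\sum_l(b_{\sigma(l)}-q_l)^2$. By the rearrangement inequality, this is smallest exactly when $\sigma$ only permutes atoms of equal order. The terms of smallest weight sum to $\prod_lz[b_l-q_l]$ times a product of Vandermonde determinants, each with consecutive exponents and distinct nonzero nodes. So the polynomial is nonzero, and it does not vanish at $\bz$.
\end{proof}

The next lemma allows one node to depend on the code in any way.

\begin{lemma}\label{lem:one}
Let the entries of $\bz$ be algebraically independent over $\FF$. Let $U$ be spanned by $s\le n-1$ distinct atoms $\bv(q_l,x_l)$ with unimodular $x_l\in\FF$. If $\bv(q,x)\in U$, then $(q,x)$ is one of the pairs $(q_l,x_l)$.
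\end{lemma}

\begin{proof}
Fix $q$, and let $\xi_1,\ldots,\xi_r$ be the given nodes of order $q$. Let $\bm w(x)$ be the divided difference of $\bv(q,\cdot)$ at $\xi_1,\ldots,\xi_r,x$. It is a vector polynomial in $x$ of degree $P-1-q-r\ge0$, with leading coefficient $\bm w(\infty):=z[P-1-q]\bm e_{P-1}$. For $x\notin\{\xi_i\}$, we have $\bv(q,x)\in U$ if and only if $\bm w(x)\in U$.

Consider the pairs $(\bz,x)\in\CC^P\times\mathbb P^1$ for which $\bm w(x)$ and the $s$ atoms are dependent. They form a Zariski closed set defined over $\FF$. By the main theorem of elimination theory, its projection to $\CC^P$ is also closed and defined over $\FF$. It therefore suffices to find one vector in $\CC^P$, not necessarily a phase code, outside the projection.

Take $z[p]=2^{p^2}$ for $p\ge0$. For $x\ne0$ and $b\ge q$,
\[
\bv(q,x)_b=2^{b^2}\cdot2^{q^2}x^{-q}\cdot(4^{-q}x)^b.
\]
The numbers $4^{-q_l}x_l$ are distinct. Hence the $s$ atoms are independent on any $s$ consecutive full rows. We check that $\bm w(x)\notin U$ for every $x$.

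If $x=\infty$ or $x=0$, the vector to be tested is a nonzero multiple of $\bm e_{P-1}$ or $\bm e_q$, respectively. Each vanishes on $n-1\ge s$ consecutive full rows, so neither lies in $U$.

If $x=\xi_i$, then modulo $U$ the vector $\bm w(x)$ is a nonzero multiple of $\partial_x\bv(q,\xi_i)$. It is outside $U$ because a confluent Vandermonde matrix of size $s+1\le n$ is invertible.

For any other $x$, suppose that $\bv(q,x)\in U$. The full rows force $4^{-q}x=4^{-q_l}x_l$ for some $l$, and necessarily $q_l\ne q$. For a suitable $c\ne0$, the vector $\bv(q,x)-c\bv(q_l,x_l)\in U$ vanishes on all full rows, so it is zero. This is impossible, since the two atoms have their first nonzero entries in different rows.
\end{proof}

The last lemma is the forward-backward argument of \cite{pillai}, in the form needed here.

\begin{lemma}\label{lem:fb}
Let $w_1,\ldots,w_m$ be distinct and unimodular, with $m\le s\le2N/3$. For almost every $\bm c\in\CC^m$, the sum $\sum_ic_iw_i^b$ is the only exponential sum with at most $s$ unimodular nodes that takes its values at $b=0,\ldots,N-1$.
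\end{lemma}

\begin{proof}
Let a competing sum have $r\le s$ nodes, and let $\pi$ be the monic polynomial with these roots. Applying its recurrence gives
\[
\sum\nolimits_ic_i\pi(w_i)w_i^b=0,\qquad0\le b<N-r.
\]
On the unit circle, $\overline{\pi(w)}$ is a nonzero constant times $w^{-r}\pi(w)$. Conjugation therefore gives
\[
\sum\nolimits_i\bar c_i\pi(w_i)w_i^{-r-b}=0,\qquad0\le b<N-r.
\]
Put $h=\lceil m/2\rceil\le N-r$. Take the first $h$ equations of the first kind and the first $m-h$ of the second, with unknowns $\pi(w_i)$. Their determinant depends on the competitor only through $r$. As a polynomial in $\bm c$ and $\bar{\bm c}$, it contains the monomial $c_1\cdots c_h\bar c_{h+1}\cdots\bar c_m$, whose coefficient is a nonzero multiple of a product of two Vandermonde determinants. So for almost every $\bm c$ it is nonzero for all $r\le s$, and every $w_i$ is a root of $\pi$. The difference of the two sums then has at most $r\le N$ terms, and it is zero by (F3).
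\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $\by=\sum_{l=1}^ma_l\bv(q_l,x_l)$ and $\FF=\mathbb Q(x_1,\ldots,x_m)$. We work on the event of probability one on which (F1) holds and Lemma~\ref{lem:fb} applies to $\sum_la_lx_l^p$ with $s=m$ and $N=n$.

Suppose that $\by$ is also a combination of $m'\le m$ atoms $\bv(q_i',x_i')$ with unimodular nodes. If all atoms of both combinations have order $Q-1$, divide row $b$ by $z[b-Q+1]$ on the full rows and apply Lemma~\ref{lem:fb}. So assume that some atom has smaller order.

Let $U$ and $U'$ be the spans of the true and competing atoms, and put
\[
\delta=\dim(U+U')-\dim U'.
\]
The field $\EE=\FF(\bz,x_1',\ldots,x_{m'}')$ is closed under conjugation, because its generators are unimodular. The condition $\by\in U'$ confines $\bm a$ to a subspace of codimension $\delta$ defined over $\EE$, and it confines $\bar{\bm a}$ to the conjugate subspace. By (F1) and (F2),
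\[
2m=\trdeg_{\FF(\bz)}\FF(\bz,\bm a,\bar{\bm a})\le\trdeg_{\FF(\bz)}\EE+2(m-\delta).
\]
Hence some $2\delta$ competing nodes are algebraically independent over $\FF(\bz)$. In particular, they differ from one another and from the true nodes. Also, $\bz$ remains algebraically independent when they are adjoined to $\FF$. Since $2\delta\le m'\le m$,
\begin{equation}\label{eq:count}
m+\delta\le3m/2\le n.
\end{equation}

Suppose that $\delta\ge1$, and add $\delta+1$ of these $2\delta$ atoms to the $m$ true ones. If $m+\delta<n$, the resulting atoms are independent by Lemma~\ref{lem:spark}. If $m+\delta=n$, then \eqref{eq:count} forces $2\delta=m'=m$, so every competing atom is available. We can then make the selection contain an atom of order less than $Q-1$, and Lemma~\ref{lem:spark} applies again. In both cases
\[
m+\delta+1\le\dim(U+U')=\dim U'+\delta\le m+\delta,
\]
a contradiction.

Thus $\delta=0$ and $U\subset U'$. Since $\dim U=m\ge\dim U'$, we have $U=U'$. As $m\le n-1$, Lemma~\ref{lem:one} shows that every competing atom is a true atom. The amplitudes agree by Lemma~\ref{lem:spark}.
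\end{proof}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

The difference of two combinations of atoms has entries $\sum_qf_q(b)z[b-q]$, where each $f_q$ is an exponential sum. It equals $\bM\bz$ for the banded $P\times P$ matrix
\begin{equation}\label{eq:M}
\bM_{b,p}=f_{b-p}(b),
\end{equation}
where $f_q=0$ for $q\notin\{0,\ldots,Q-1\}$. A generic $\bz$ can lie in the kernel only if $\bM$ has at least as many free parameters as its rank. The comb of Theorem~\ref{thm:fixed} shows that the rank can be very small. We therefore prove that a small rank forces a small number of parameters.

\begin{lemma}\label{lem:rank}
In \eqref{eq:M}, let $f_q=0$ outside $[q_-,q_+]\subset[0,Q-1]$, and put $d=q_+-q_-$. Let $\mathcal A\subset[q_-,q_+]$ have $m\ge1$ elements, and let the field $\EE$ contain all values of $f_q$ for $q\notin\mathcal A$. Suppose that for $q\in\mathcal A$, any $N_q$ consecutive values of $f_q$ generate all its values over $\EE$. Then, for every interval $R$ of
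\[
\sum\nolimits_{q\in\mathcal A}N_q+(m-1)d
\]
full rows, the values of all the $f_q$ have transcendence degree at most $\rank\bM_R$ over $\EE$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of windows.} We find nested intervals $J_q\subset R$, $q\in\mathcal A$, with $|J_q|=N_q$ and
\begin{equation}\label{eq:windows}
\sum\nolimits_{q\in\mathcal A}\rank\bM_{J_q}\le\rank\bM_R.
\end{equation}
Let $\Pi$ be the set of positions of last nonzero entries of vectors in the row space of $\bM_R$, so that $|\Pi|=\rank\bM_R$. The rows in $J=[b,b']\subset R$ are supported on the column interval $\hat J=[b-q_+,b'-q_-]$, of length $|J|+d$. Hence $\rank\bM_J\le|\Pi\cap\hat J|$. Let $n_1\le\cdots\le n_m$ be the numbers $N_q+d$, whose sum is $|\hat R|$. It suffices to find nested subintervals of $\hat R$ with these lengths that contain, counted with multiplicity, at most $|\Pi|$ points of $\Pi$.

For an ordering $\sigma$ of the labels $1,\ldots,m$, tile $\hat R$ in that order by intervals $B_i(\sigma)$ of lengths $n_i$. Choose $\sigma_1$ uniformly at random, and obtain $\sigma_{i+1}$ from $\sigma_i$ by exchanging the labels $i$ and $i+1$. If $i$ precedes $i+1$ in $\sigma_i$, then $B_i(\sigma_i)$ and $B_{i+1}(\sigma_{i+1})$ have the same left endpoint. Otherwise they have the same right endpoint. So the intervals $B_i(\sigma_i)$ are nested. Each $\sigma_i$ is uniform, and therefore
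\[
\mathrm E\sum_i|\Pi\cap B_i(\sigma_i)|=\mathrm E\sum_i|\Pi\cap B_i(\sigma_1)|=|\Pi|.
\]
Some outcome is at most the mean, which proves \eqref{eq:windows}.

\emph{Step 2: counting parameters.} Choose intervals $\emptyset=I_0\subset I_1\subset\cdots$ with $|I_\ell|=\ell$ and $I_{N_q}=J_q$, ending at the largest window. Let $b_\ell$ be the row added at step $\ell$. For $q\in\mathcal A$, let $\bm S_q(\ell)$ be the square submatrix of $\bM$ with rows $I_\ell$ and columns $I_\ell-q$. For $1\le\ell\le N_q$, \emph{mark} the entry $f_q(b_\ell)$ if
\[
\rank\bm S_q(\ell)>\rank\bm S_q(\ell-1).
\]
There are at most $\rank\bM_{J_q}$ marks on diagonal $q$. By \eqref{eq:windows}, it suffices to show that the field $\EE'$ generated over $\EE$ by the marked entries contains all values of all the $f_q$.

We prove by induction that $\EE'$ contains the entries of the rows in $I_\ell$. Assume this for $\ell-1$. If $q\notin\mathcal A$ or $N_q<\ell$, then all values of $f_q$ are already in $\EE'$. Treat the remaining $q$ in decreasing order if $b_\ell$ is the right endpoint of $I_\ell$, and in increasing order otherwise. When $q$ is reached, every entry of $\bm S_q(\ell)$ other than its new corner $f_q(b_\ell)$ is known to lie in $\EE'$.

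A marked corner lies in $\EE'$ by definition. If the corner is unmarked, take a nonsingular submatrix of $\bm S_q(\ell-1)$ of maximal size, possibly empty. Border it with the new row and column. The bordered determinant vanishes, which expresses the corner rationally in the other entries. This completes the induction. Each $f_q$ with $q\in\mathcal A$ now has $N_q$ consecutive values in $\EE'$, and hence all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}(a)]
We may take $L=\lfloor(n+1)/3\rfloor$, so that $n\ge3L-1\ge2L$. Let $\FF$ be generated over $\mathbb Q$ by the true nodes and amplitudes. By (F1), we may assume that the entries of $\bz$ are algebraically independent over $\FF$.

Suppose that a different combination of at most $L$ atoms gives the same vector. Form the difference, so that $\bM\bz=\bm0$. Let $s_q$ be the number of terms of $f_q$, and let $N_q$ be twice the number of competing atoms of order $q$. Then
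\[
\sum\nolimits_qs_q\le2L,\qquad\sum\nolimits_qN_q\le2L.
\]
The true part of $f_q$ takes values in $\FF$. So by (F3), any $N_q$ consecutive values of $f_q$ generate all its values over $\FF$.

Let $H$ be the transcendence degree over $\FF$ of all values of all the $f_q$. Applying (F2) to $\bz\in\ker\bM$ gives $P\le H+P-\rank\bM$, that is,
\begin{equation}\label{eq:lower}
\rank\bM\le H.
\end{equation}
Let $t\ge1$ be the number of orders with $f_q\ne0$. Let $q_-$ and $q_+$ be the smallest and largest of them, and put $d=q_+-q_-$. If $t=1$, then $f_{q_-}$ vanishes on $n\ge2L$ consecutive rows, contrary to (F3). So $t\ge2$.

We use the following consequence of the band structure.

(T) A row $b\ge q_-$ with $f_{q_-}(b)\ne0$ is independent of all earlier rows, as column $b-q_-$ shows. A row $b\ge q_+$ with $f_{q_+}(b)\ne0$ is independent of all later rows, as column $b-q_+$ shows.

We claim that every interval $R$ of $2L+\max\{t-3,0\}\,d$ full rows satisfies
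\begin{equation}\label{eq:upper}
H\le\rank\bM_R.
\end{equation}
Let $h_+$ count the nonzero values of $f_{q_+}$ on the first $N_{q_+}$ rows of $R$. Let $h_-$ count those of $f_{q_-}$ on the last $N_{q_-}$ rows, and let $R'$ be the interval between these two groups of rows. The field $\EE$ generated over $\FF$ by the values of $f_{q_+}$ and $f_{q_-}$ has transcendence degree at most $h_++h_-$. If $t\ge3$, apply Lemma~\ref{lem:rank} to the other $t-2$ orders on a subinterval of $R'$. For every $t\ge2$ we obtain
\[
H\le h_++h_-+\rank\bM_{R'}.
\]
By (T), the right side is at most $\rank\bM_R$. This proves \eqref{eq:upper}.

To contradict \eqref{eq:lower} and \eqref{eq:upper}, it remains to find such an $R$ with $\rank\bM_R<\rank\bM$. There are three cases.

\emph{Case 1: $t\le3$ and $\min\{s_{q_-},s_{q_+}\}\le L-1$.} If $s_{q_-}\le L-1$, let $R$ be the first $2L$ full rows. At least $L-1$ rows follow, and by (F3) one of them has $f_{q_-}(b)\ne0$. It increases the rank by (T). If $s_{q_+}\le L-1$, argue in the same way with the last $2L$ rows and the $L-1$ full rows before them.

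\emph{Case 2: $t\le3$ and $\min\{s_{q_-},s_{q_+}\}\ge L$.} Then $t=2$ and $s_{q_-}=s_{q_+}=L$. Let $R$ be the last $2L$ rows. Since $\bM\bz=\bm0$, every nonzero row in $R$ has $f_{q_-}(b)\ne0$. The $L$ rows preceding $R$ satisfy
\[
b\ge P-3L\ge Q-2\ge q_-,
\]
and one of them also has $f_{q_-}(b)\ne0$. By (T), this row and the nonzero rows of $R$ are independent.

\emph{Case 3: $t\ge4$.} Here $Q\ge4$, so $P\ge3Q^2$ and
\[
L\ge(P-Q)/3>Q(Q-1)\ge td.
\]
Choose $q$ with $1\le s_q\le2L/t$. Then
\[
2L+(t-3)d+d+s_q<2L+\frac{(t-2)L}{t}+\frac{2L}{t}=3L,
\]
so the left side is at most $n$. Let $R$ be the first $2L+(t-3)d$ full rows, and skip the next $d$ rows. One of the following $s_q$ rows is nonzero by (F3). Its support is disjoint from the supports of all rows in $R$, so it increases the rank.
\end{proof}

Part (b) uses the classical fact that a chirp turns delay into frequency shift; see \cite{harms} for its use in identification.

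\begin{proof}[Proof of Proposition~\ref{prop:fixed}(b)]
After dividing row $b$ by $\gamma^{b^2}$, the true combination becomes
\[
\sum_{l=1}^mc_lw_l^b\,\zeta[b-q_l],
\]
where $m\le L$, $w_l=\gamma^{-2q_l}x_l$ and $c_l=a_l\gamma^{q_l^2}x_l^{-q_l}$. Almost surely the $w_l$ are distinct. Fix such a $\gamma$.

On the last $2L$ rows, $b-q\ge P-2L-Q+1\ge L-1$ for every order $q$, so all factors $\zeta$ equal one. By (F3), a competitor with at most $m$ atoms has exactly the same pairs $(c_l,w_l)$. It can differ only in the orders $q_l'$ assigned to them. There are finitely many assignments, so fix one with $(q_l')\ne(q_l)$, and put
\[
g_q(b)=\sum_{l:q_l=q}c_lw_l^b-\sum_{l:q_l'=q}c_lw_l^b.
\]
Each $g_q$ has at most $L$ terms, and not all of them are zero.

The equations $\sum_qg_q(b)\zeta[b-q]=0$, $0\le b<P$, are affine in $\zeta[0],\ldots,\zeta[L-2]$. They hold with probability zero unless they hold identically. In the latter case $g_q(q+p)=0$ for all $q$ and $0\le p\le L-2$. Let $q$ be the smallest order with $g_q\ne0$. The equation in row $q+L-1$ then reduces to $g_q(q+L-1)=0$. So $g_q$ has $L$ consecutive zeros, contrary to (F3).
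\end{proof}

\end{document}
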